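# Mixed-Integer DAE Optimal Control Problems: The Number of Algebraic Variables in Exact Closed-Form Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed-integer optimal control problems for differential-algebraic equations (DAEs) of index one with $n_\omega$ modes and $n_y$ algebraic variables. Gerdts and Sager asked for a relaxation that is again a DAE and has no integer gap. We determine how many algebraic variables this takes in the worst case, for problems and relaxations given in closed form. The relaxation must have a compact convex control set and algebraic equations with a unique continuous solution, and it must be exact for all objectives, initial values and horizons. The answer is $2n_y$. It is $n_\omega n_y$, one copy per mode, if the relaxation also has convex velocity sets or is analytic in its controls. Particular models need fewer. For a benchmark built from equations with $r$ diodes and rationally independent exponents, the minimum over convex or analytic relaxations in elementary functions is $\lceil r\,n_\omega n_y/(r+1)\rceil$. The lower bounds rest on Ax's theorem on the exponential function.

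**Key words.** mixed-integer optimal control, DAE, outer convexification, extended formulations, functional transcendence

## 1. Introduction

Valves, gears and electronic switches lead to *mixed-integer optimal control problems* (MIOCPs), in which a control takes finitely many values $v^1,\dots,v^{n_\omega}$, called *modes*. For ordinary differential equations (ODEs), a standard treatment is *outer convexification*, which replaces the right hand side by a convex combination over the modes. The relaxed trajectories can be approximated by integer ones through Sum Up Rounding, see [18].

Gerdts and Sager [8, Theorem 4.2 and Corollary 4.3] carried this over to DAEs of index one by solving the algebraic equations in every mode. Their relaxation is an ODE that contains implicit functions. At the end of their Section 4 they ask how to modify the algebraic equations so that the relaxation remains a DAE and still has no integer gap. Averaging the equations does not work. For $\dot x=y^2$, $0=y-v$, $v\in\{-1,1\}$, it permits $\dot x=0$, whereas $\dot x=1$ in both modes.

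One answer is to give every mode its own copy of the $n_y$ algebraic variables. This is the disaggregation idea of Balas [3], and we do not claim it as new. Related formulations in optimal control can be found in [11, 13, 14]. Copying multiplies the number of algebraic unknowns by $n_\omega$, which grows exponentially with the number of independent switches. We ask whether fewer unknowns suffice.

The question requires a restriction on the admissible functions, since otherwise the ODE from [8] is an answer without any algebraic variable. In Section 2 we admit all *closed-form* functions. They are built from arithmetic, algebraic functions, $\exp$, $\log$, trigonometric functions, Lambert's $W$ and case distinctions. The expressions may be arbitrarily long and tailored to the problem, and the relaxation may have any number of controls. We also construct an exact relaxation with $2n_y$ algebraic variables, whose velocity sets are in general not convex.

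For unions of polytopes, Conforti, Di Summa and Faenza [6] proved that the number of additional variables in the formulation of Balas is optimal up to a constant factor among formulations of polynomial size. Their proof counts facets and does not apply here. In DAE modeling, reducing the number of unknowns is called *tearing*, and it is usually based on the sparsity pattern of the given equations [7]. The closest lower bounds that we know for arbitrary reformulations go back to Liouville. They state that a single root, such as Lambert's function, is not elementary, see [5, 16]. In our setting they show that one algebraic variable is needed. In Section 3 we exhibit, for every $M$, a family of $M$ roots that needs $M$ unknowns. We use the differential forms of Ax [2] and Rosenlicht [17], see [9, 12] for modern treatments.

In Section 4 we deduce that both constructions are optimal in the worst case. Exact closed-form relaxations need $2n_y$ algebraic variables, and convex or analytic ones need $n_\omega n_y$. In particular, no closed-form modification of the algebraic equations that keeps their number and their unique continuous solvability works for all problems.

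These bounds do not follow from counting independent roots. In the diode benchmark of Section 5 all roots are algebraically independent, yet up to half of the variables can be saved. We determine the exact saving and close with a summary.

Throughout, $n_\omega\ge2$ and $n_y\ge1$. The standard simplex in $\mathbb R^{n_\omega}$ is denoted by $\Delta$, and $e_i$ denotes a unit vector. Differential states are Lipschitz functions of time, while controls and algebraic variables are essentially bounded.

## 2. DAE relaxations

We omit the continuous-valued controls, state constraints and general boundary conditions of [8]. This only strengthens the lower bounds.

**Problem 2.1 (MIOCP).** *Let $\mathcal I=[0,t_f]$ and $\mathcal V=\{v^1,\dots,v^{n_\omega}\}$. Minimize $\varphi(x(t_f))$ subject to $x(0)=x^0\in\mathbb R^{n_x}$ and*
$$\dot x=f(x,y,v),\qquad 0_{\mathbb R^{n_y}}=g(x,y,v),\qquad v\in\mathcal V\qquad\text{a.e. in }\mathcal I.$$

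**Assumption 2.2.** *In every mode, $f$ and $g$ are continuously differentiable on $\mathbb R^{n_x}\times\mathbb R^{n_y}$, and $g'_y$ has a uniformly bounded inverse.*

This is the index one assumption of [8, Problem 4.1]. By Hadamard's theorem [15, 5.3.10], a $C^1$ map of $\mathbb R^n$ into itself whose Jacobian has a uniformly bounded inverse is a diffeomorphism. Hence $g(x,y,v^i)=0$ has a unique solution $y=\theta^i(x)$, and $f^i(x):=f(x,\theta^i(x),v^i)$ is of class $C^1$. By the relaxation theorem [1, 18], every solution on $\mathcal I$ of
$$\dot x=\sum_{i=1}^{n_\omega}\omega_if^i(x),\qquad \omega(t)\in\Delta,\qquad x(0)=x^0,\tag{2.1}$$
is a uniform limit of trajectories of Problem 2.1.

**Problem 2.3 (Relaxation with $k$ algebraic variables).** *Let $\mathcal W\subset\mathbb R^{n_w}$ be non-empty, compact and convex, and let $\mathcal Z\subseteq\mathbb R^k$ be open. Let $F$ and $G$ be continuous on $\mathbb R^{n_x}\times\mathcal Z\times\mathcal W$. Let $G(x,z,w)=0$ have exactly one solution $z=\zeta(x,w)$ for every $(x,w)$, and let $\zeta$ be continuous.*

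*Minimize $\varphi(x(t_f))$ subject to $x(0)=x^0$ and*
$$\dot x=F(x,z,w),\qquad 0_{\mathbb R^k}=G(x,z,w),\qquad w\in\mathcal W\qquad\text{a.e. in }\mathcal I.$$

**Definition 2.4.** *Let $\Phi(x,w):=F(x,\zeta(x,w),w)$. The relaxation is called*

- *exact, if Problems 2.1 and 2.3 have the same infimum for all $x^0$, all $t_f>0$ and all continuous $\varphi$;*
- *convex, if every velocity set $\Phi(x,\mathcal W)$ is convex;*
- *analytic, if $\Phi(x,\cdot)$ is real analytic on every closed segment in $\mathcal W$, for every $x$;*
- *an outer convexification, if $\mathcal W=\Delta$ and $\Phi(x,w)=\sum_iw_if^i(x)$.*

Convexity is the usual condition for the existence of optimal controls. Analyticity holds whenever $F$ and $G$ are analytic and $G'_z$ is invertible. An outer convexification has all three other properties, and it is the form to which Sum Up Rounding applies.

We now specify the admissible functions. A *chain* on an open set $O\subseteq\mathbb R^n$ is a finite sequence $h_1,\dots,h_N$ of complex-valued real analytic functions on $O$ with the following property. There are complex polynomials $Q_j(\xi,X_1,Y_1,\dots,X_j,Y_j)$ such that
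$$Q_j=0,\qquad \frac{\partial Q_j}{\partial X_j}+Y_j\frac{\partial Q_j}{\partial Y_j}\neq0\qquad\text{for all }\xi\in O,\text{ with }X_i=h_i(\xi),\ Y_i=e^{h_i(\xi)}.\tag{2.2}$$
These are the triangular ones among the Khovanskii systems of [12].

The chain is *elementary* if each $Q_j$ involves only one of $X_j$ and $Y_j$. This covers arithmetic, simple roots of polynomials, $\exp$, $\log$, and the trigonometric functions with their inverses. General chains may also solve Lambert's and Kepler's equations. A *formula* is a real vector function whose components are members of a chain.

**Definition 2.5.** *A relaxation is in closed form if the graph of $F$ is covered by the graphs of countably many formulas. It is elementary if these formulas can be taken from elementary chains. It is regular if there are countably many $\mathbb R^k$-valued formulas such that, at each point $(x,\zeta(x,w),w)$, one of them is defined, vanishes, and has an invertible Jacobian with respect to $z$.*

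The countable families allow for case distinctions and terminating loops. Regularity expresses that the algebraic equations are in closed form as well and have index one.

**Theorem 2.6.** *Let Assumption 2.2 hold, and let $f$ and $g$ be formulas in every mode. Then there exist*

*(a) a regular closed-form outer convexification with $k=n_\omega n_y$;*

*(b) an exact, regular closed-form relaxation with $k=2n_y$.*

*Proof.* For (a) take $F=\sum_iw_if(x,z^i,v^i)$ and the equations $g(x,z^i,v^i)=0$, $i=1,\dots,n_\omega$.

For (b) we pass through the modes in order and use two copies in alternation. The idle copy is moved to its next mode by the standard deformation of a map into its linearization.

Write $g^i=g(\cdot,\cdot,v^i)$. After a possible sign change in one component, $\det (g^i)'_y>0$. For $0<\tau\le1$ let
$$H^i_\tau(x,z):=\frac{g^i(\tau x,\tau z)-(1-\tau)g^i(0,0)}{\tau}.$$
This map and its $z$-Jacobian $(g^i)'_y(\tau x,\tau z)$ extend continuously to $\tau=0$, where the map is affine, say $c+A_xx+A_zz$. Choose a polygonal path $A(\tau)$ of invertible matrices with $A(-1)=I$ and $A(0)=A_z$, and put
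$$H^i_\tau(x,z):=(1+\tau)(c+A_xx)+A(\tau)z,\qquad -1\le\tau\le0.$$
Then $H^i_{-1}(x,z)=z$ and $H^i_1=g^i$, and the $z$-Jacobians have uniformly bounded inverses. Thus $H^i_\tau(x,\cdot)$ has a unique zero, which is continuous in $(\tau,x)$.

Let $\mathcal W=[1,n_\omega]$ and
$$\lambda_i(w):=\max\{0,\min\{1,2-3|w-i|\}\},\qquad \tau_i(w):=\min\{1,5-6|w-i|\}.$$
With $z^0,z^1\in\mathbb R^{n_y}$ we use
$$\dot x=\sum_i\lambda_i(w)f(x,z^{i\bmod2},v^i),\qquad 0=H^i_{\tau_i(w)}(x,z^{i\bmod 2})\quad\text{if }|w-i|\le1.$$
This gives one vector equation for each copy. Indeed, if two indices of equal parity qualify, both equations state that the copy is zero. The data are continuous and piecewise formulas, and the relaxation is regular.

If $\lambda_i(w)>0$, then $\tau_i(w)=1$. Hence $\Phi=\sum_i\lambda_i(w)f^i$, where $\lambda(w)\in\Delta$ and $\lambda(i)=e_i$. Every integer trajectory is therefore a relaxed one, and every relaxed trajectory solves (2.1). Exactness follows. ∎

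## 3. Necessary conditions for the representation of roots

We study how many roots a chain can produce from $k$ auxiliary functions of one real variable $s$.

Let $\mathcal O$ be the ring of germs of complex-valued analytic functions at $s_0\in\mathbb R$, and let $\mathbb K$ be its field of fractions. Let $\Omega$ be the $\mathbb K$-vector space of Kähler differentials of $\mathbb K$ over $\mathbb C(s)$. The map $d:\mathbb K\to\Omega$ obeys the sum and product rules and vanishes on $\mathbb C(s)$. Elements of $\mathbb K$ are algebraically independent over $\mathbb C(s)$ if and only if their differentials are linearly independent.

The map $d$ does not obey the chain rule for the exponential function. The defect
$$\eta(a):=da-e^{-a}\,d(e^a),\qquad a\in\mathcal O,$$
is $\mathbb Q$-linear in $a$ and vanishes on constants. The following form of Ax's theorem is known, see [2] and [9, Proposition 2.13]. We recall the argument.

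**Lemma 3.1 (Ax).** *If $a_1,\dots,a_n\in\mathcal O$ are linearly independent over $\mathbb Q$ modulo constants, then $\eta(a_1),\dots,\eta(a_n)$ are linearly independent over $\mathbb K$.*

*Proof.* We work with differentials over $\mathbb C$, whose quotient by $\mathbb K\,ds$ is $\Omega$. Suppose $\sum_{i\ge1} c_i\eta(a_i)=c_0\,ds$, where $c_1,\dots,c_n$ are not all zero. The linear functional $da\mapsto a'$ annihilates every $\eta(a_i)$, so $c_0=0$.

Take a shortest such relation with one coefficient equal to $1$. The Lie derivative $b\,da\mapsto b'\,da+b\,d(a')$ also annihilates every $\eta(a_i)$. It produces the shorter relation $\sum c_i'\eta(a_i)=0$, so all $c_i$ are constant.

Write $c_i=\sum_lm_{il}\kappa_l$ with integers $m_{il}$ and $\mathbb Q$-independent $\kappa_l\in\mathbb C$, and let $b_l=\sum_im_{il}a_i$. Then
$$\sum_l\kappa_le^{-b_l}d(e^{b_l})=d\Big(\sum_l\kappa_lb_l\Big).$$
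By [17, Proposition 4], an identity $\sum\kappa_l\,du_l/u_l=du$ with $\mathbb Q$-independent constants $\kappa_l$ forces all $u_l$ to be algebraic over $\mathbb C$. So all $b_l$ are constant and all $m_{il}$ vanish, a contradiction. ∎

For a $\mathbb Q$-subspace $U\subseteq\mathcal O/\mathbb C$ define
$$L(U):=\operatorname{span}_{\mathbb K}\eta(U),\qquad D(U):=\operatorname{span}_{\mathbb K}dU.$$
Lemma 3.1 identifies $L(U)$ with $\mathbb K\otimes_{\mathbb Q}U$. In particular,
$$\dim_{\mathbb K}L(U)=\dim_{\mathbb Q}U,\qquad L(U)\cap L(U')=L(U\cap U').\tag{3.1}$$
Moreover, every derivation $\partial$ of $\mathbb K$ acts on $L(\mathcal O/\mathbb C)$ by
$$\partial\big(c\,\eta(a)\big):=(\partial c)\,\eta(a).\tag{3.2}$$
This action obeys the product rule and maps each $L(U)$ into itself. If $d\gamma_1,\dots,d\gamma_n$ are linearly independent, composing $d$ with linear functionals gives derivations $\partial_\mu$ that vanish on $\mathbb C(s)$ and satisfy $\partial_\mu\gamma_\nu=\delta_{\mu\nu}$.

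Now let $z(s)\in\mathbb R^k$ be any analytic arc at $s_0$, and let $h_1,\dots,h_N$ be a chain on a neighborhood of $(s_0,z(s_0))$ in $\mathbb R^{1+k}$. We evaluate all functions along the arc, so that they become elements of $\mathcal O$. Put
$$U_j:=\operatorname{span}_{\mathbb Q}\{h_1,\dots,h_j\}\subseteq\mathcal O/\mathbb C,\qquad L_j:=L(U_j),$$
$$Z:=\operatorname{span}_{\mathbb K}\{dz_1,\dots,dz_k\},\qquad Z_j:=Z+L_j.$$

**Lemma 3.2.**

*(a) $D(U_j)\subseteq Z_j$ for all $j$.*

*(b) If the chain is elementary, then $dh_j-\epsilon_j\eta(h_j)\in Z_{j-1}$ for some $\epsilon_j\in\{0,1\}$.*

*(c) If $k$ members of the chain vanish along the arc and have an invertible $z$-Jacobian there, then $D(U_N)\subseteq L_N$.*

*Proof.* Let $q_{ji}:=\partial Q_j/\partial X_i+Y_i\,\partial Q_j/\partial Y_i$. Applying $d$ to $Q_j=0$ gives
$$\sum_l\frac{\partial Q_j}{\partial z_l}dz_l+\sum_{i\le j}q_{ji}\,dh_i=\sum_{i\le j}e^{h_i}\frac{\partial Q_j}{\partial Y_i}\,\eta(h_i).\tag{3.3}$$
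Ordinary differentiation of the identity in (2.2) gives $\partial Q_j/\partial z_l=-\sum_{i\le j}q_{ji}\,\partial h_i/\partial z_l$. Since $q_{jj}\ne0$, induction yields
$$dh_j-\sum_l\frac{\partial h_j}{\partial z_l}\,dz_l\in L_j.\tag{3.4}$$
This proves (a). For (b), read (3.3) modulo $Z_{j-1}$ and note that the coefficient of $\eta(h_j)$ is $0$ or $q_{jj}$. In case (c), relation (3.4) for the vanishing members gives $Z\subseteq L_N$, and (a) applies. ∎

For $\mu=1,\dots,M$ let $\vartheta_\mu(s)$ be the real solution of
$$y+e^y+e^{\mu y^3}=s.\tag{3.5}$$
The left hand side has derivative at least $1$, so $\vartheta_\mu$ is defined and analytic on $\mathbb R$.

**Lemma 3.3.** *The $2M$ functions $\vartheta_\mu$ and $\vartheta_\mu^3$ are linearly independent modulo constants.*

*Proof.* A relation between their germs holds on all of $\mathbb R$. Let $\vartheta$ solve $y+e^y=s$. As $s\to-\infty$, both $\vartheta$ and $\vartheta_\mu$ equal $s+O(e^s)$. Subtracting their equations and using the mean value theorem, we obtain
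$$\vartheta-\vartheta_\mu\sim e^{\mu s^3},\qquad \vartheta^3-\vartheta_\mu^3\sim3s^2e^{\mu s^3}.$$
These $2M$ functions and $1,\vartheta,\vartheta^3$ have pairwise different orders of growth. They are therefore linearly independent, and the claim follows. ∎

We abbreviate
$$a_\mu:=\vartheta_\mu,\qquad b_\mu:=\mu\vartheta_\mu^3,\qquad\beta_\mu:=3\mu\vartheta_\mu^2,\qquad\gamma_\mu:=e^{b_\mu-a_\mu}.$$
For $S\subseteq\{1,\dots,M\}$ let $R_S\subseteq\mathcal O/\mathbb C$ be the $\mathbb Q$-span of the $a_\mu$ and $b_\mu$ with $\mu\in S$. Put
$$V_S:=L(R_S),\qquad P_S:=\operatorname{span}_{\mathbb K}\{d\vartheta_\mu:\mu\in S\},\qquad P:=P_{\{1,\dots,M\}}.$$
By Lemmas 3.1 and 3.3, $V_S$ is the direct sum of the planes $V_{\{\mu\}}$, $\mu\in S$. Applying $d$ to (3.5) and to $\gamma_\mu$ gives
$$(1+e^{a_\mu}+\beta_\mu e^{b_\mu})\,d\vartheta_\mu=e^{a_\mu}p_\mu,\qquad p_\mu:=\eta(a_\mu)+\gamma_\mu\eta(b_\mu),$$
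$$d\gamma_\mu/\gamma_\mu=(\beta_\mu-1)\,d\vartheta_\mu+p_\mu-(1+\gamma_\mu)\,\eta(b_\mu).$$
Thus $d\vartheta_\mu$, $d\beta_\mu$ and $d\gamma_\mu$ are nonzero elements of $V_{\{\mu\}}$. Consequently the $p_\mu$, $\mu\in S$, form a basis of $P_S\subseteq V_S$. Also, each of the families $(\beta_\mu)$ and $(\gamma_\mu)$ is algebraically independent.

**Lemma 3.4.** *Let $U\subseteq\mathcal O/\mathbb C$ be a $\mathbb Q$-subspace.*

*(a) If $L(U)$ contains a combination of the $d\vartheta_\mu$, $\mu\in S$, in which all coefficients are nonzero, then $V_S\subseteq L(U)+P_S$.*

*(b) If $V_S\subseteq L(U)+P_S$, then $P_S\subseteq D(U)$.*

*Proof.* (a) Write the combination as $p=\sum_{\nu\in S}c_\nu p_\nu$ with all $c_\nu\ne0$. Choose derivations with $\partial_\mu\gamma_\nu=\delta_{\mu\nu}$. For $\mu\in S$, (3.2) gives
$$\partial_\mu p=c_\mu\eta(b_\mu)+\sum_{\nu\in S}(\partial_\mu c_\nu)p_\nu\in L(U).$$
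Hence $\eta(b_\mu)\in L(U)+P_S$. Together with the $p_\mu$, these forms span $V_S$.

(b) By (3.1), $V_S=L(U\cap R_S)+P_S$. So there are elements
$$u_\nu=\sum_{\mu\in S}(m_{\nu\mu}a_\mu+m'_{\nu\mu}b_\mu)\in U,\qquad\nu\in S,$$
with rational coefficients, for which the $\eta(u_\nu)$ form a basis of $V_S/P_S$. Consider the polynomial
$$\chi(X,Y):=\det\big(m_{\nu\mu}X_\mu+m'_{\nu\mu}Y_\mu\big)_{\nu,\mu\in S}.$$
Modulo $P_S$ we have $\eta(a_\mu)=-\gamma_\mu\eta(b_\mu)$, and therefore $\chi(-\gamma,\mathbf 1)\neq0$. Since $\chi$ is homogeneous of degree one in each pair $(X_\mu,Y_\mu)$, the polynomial $\chi(\mathbf 1,Y)$ is nonzero. Its coefficients are rational, so $\chi(\mathbf 1,\beta)\ne0$. Now
$$du_\nu=\sum_{\mu\in S}(m_{\nu\mu}+m'_{\nu\mu}\beta_\mu)\,d\vartheta_\mu,$$
and hence the $du_\nu$ span $P_S$. ∎

We compare the two increasing sequences $P\cap L_j$ and $Z\cap L_j$. Both start at $0$ and grow by at most one dimension per step.

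Suppose that the first grows at step $j$. Take $p\in(P\cap L_j)\setminus L_{j-1}$, and let $S$ be the set of indices at which $p$ has a nonzero coefficient. Then $L_j=L_{j-1}+\mathbb Kp$ and $p\in P_S$. Lemma 3.4(a) gives
$$V_S\subseteq L_j+P_S=L_{j-1}+P_S.$$
Lemma 3.4(b) thus applies already to $U_{j-1}$. With Lemma 3.2(a) we obtain
$$p\in P_S\subseteq D(U_{j-1})\subseteq Z+L_{j-1}.$$
So $Z$ contains an element of $L_j\setminus L_{j-1}$, and the second sequence grows at step $j$ as well. It follows that
$$\dim(P\cap L_N)\le\dim(Z\cap L_N)\le k.\tag{3.6}$$

**Theorem 3.5 (One unknown per root).** *Let an analytic arc $z(s)\in\mathbb R^k$ and a chain be given as above, and let $S\subseteq\{1,\dots,M\}$. Each of the following conditions implies $k\ge|S|$.*

*(a) Every root $\vartheta_\mu$ of (3.5) with $\mu\in S$ agrees along the arc with a member of the chain.*

*(b) The hypothesis of Lemma 3.2(c) holds, and $D(U_N)$ contains a combination of the $d\vartheta_\mu$, $\mu\in S$, in which all coefficients are nonzero.*

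*Proof.* In case (a) append the $b_\mu$, $\mu\in S$, to the chain. Then $P_S\subseteq V_S\subseteq L_N$. In case (b) we have $D(U_N)\subseteq L_N$, and Lemma 3.4 gives $P_S\subseteq D(U_N)\subseteq L_N$. In both cases (3.6) applies. ∎

## 4. On the number of algebraic variables

We distribute $M=n_\omega n_y$ of these roots over the modes.

**Problem 4.1.** *In Problem 2.1 let $v^i=e_i\in\mathbb R^{n_\omega}$ and $\mu(i,j):=(i-1)n_y+j$. Let*
$$g_j(x,y,v^i):=y_j+e^{y_j}+e^{\mu(i,j)\,y_j^3}-x_1,\qquad j=1,\dots,n_y,$$
*and let the differential equation be one of*
$$\begin{aligned}
&\text{(A)}& \dot x&=v\otimes(1,y_1,\dots,y_{n_y})^\top, & n_x&=n_\omega(n_y+1),\\
&\text{(B)}& \dot x&=(y_1+\dots+y_{n_y})\,v, & n_x&=n_\omega,\\
&\text{(C)}& \dot x&=y_1+\dots+y_{n_y}, & n_x&=1.
\end{aligned}$$

In (A), mode $i$ writes $(1,y)$ into the $i$-th block of $\dot x$ and zeros elsewhere. All data are elementary formulas. The matrix $g'_y$ is diagonal with entries at least $1$, so Assumption 2.2 holds.

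**Theorem 4.2.** *Consider a closed-form relaxation of Problem 4.1 with $k$ algebraic variables.*

*(a) For dynamics (A), exactness implies $k\ge2n_y$. If the relaxation is also convex or analytic, then $k\ge n_\omega n_y$.*

*(b) For dynamics (B), the same holds if the relaxation is regular.*

*(c) For dynamics (C), a regular outer convexification has $k\ge n_\omega n_y$.*

*Proof. Step 1: velocity sets.* Let $\varphi(x)=c^\top x$. For small $t_f$, all trajectories of both problems stay within distance $O(t_f)$ of $x^0$, and every constant control admits a trajectory by Peano's theorem. The two infima are therefore
$$c^\top x^0+t_f\min_ic^\top f^i(x^0)+o(t_f)\qquad\text{and}\qquad c^\top x^0+t_f\min_{w\in\mathcal W}c^\top\Phi(x^0,w)+o(t_f).$$
Since $c$ and $x^0$ are arbitrary, exactness implies
$$\operatorname{conv}\Phi(x,\mathcal W)=\operatorname{conv}\{f^1(x),\dots,f^{n_\omega}(x)\}\qquad\text{for all }x.\tag{4.1}$$

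*Step 2: a control that mixes modes.* We restrict to $x=se_1$ with $|s|<1$. In cases (A) and (B) the vectors $f^i(se_1)$ have disjoint supports and are nonzero. For (B) this uses $\vartheta_\mu(s)<0$. By (4.1),
$$\Phi(se_1,w)=\sum_i\lambda_i(s,w)f^i(se_1),\qquad\lambda_i=\Phi^\top f^i/|f^i|^2,$$
with continuous weights $\lambda(s,w)\in\Delta$. Each $f^i(0)$ is an extreme point of the set (4.1) for $x=0$. So $\lambda(0,\mathcal W)$ contains every vertex of $\Delta$.

Choose $w^*\in\mathcal W$ such that $J:=\{i:\lambda_i(0,w^*)>0\}$ is as large as possible. Since $\mathcal W$ is connected, $|J|\ge2$. If the relaxation is convex, then $\lambda(0,\mathcal W)=\Delta$ and $|J|=n_\omega$.

If it is analytic, we also have $|J|=n_\omega$. Otherwise take $i\notin J$ and join $w^*$ to a control with $\lambda_i=1$. On this segment each weight with index in $J\cup\{i\}$ has only finitely many zeros, which contradicts the choice of $w^*$.

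The weights $\lambda_i(s,w^*)$, $i\in J$, remain positive for $s$ near $0$. In case (C) we let $w^*$ be the barycenter of $\Delta$ and $J=\{1,\dots,n_\omega\}$. In all cases it remains to prove $k\ge|J|\,n_y$.

*Step 3: an analytic arc.* For each $s$ near $0$, choose one of the formulas covering $F$ at the point $(se_1,\zeta(se_1,w^*),w^*)$. In cases (B) and (C) also choose a formula given by regularity. One choice serves uncountably many $s$. Inserting $x=se_1$ and $w=w^*$ turns it into formulas $\tilde F(s,z)$ and, where applicable, $\tilde G(s,z)$ on an open set $O\subseteq(-1,1)\times\mathbb R^k$.

Put $\tilde\lambda_i:=\tilde F^\top f^i/|f^i|^2$ in cases (A) and (B), and $\tilde\lambda:=w^*$ in case (C). Shrink $O$ to the open subset where $\tilde\lambda_i>0$ for $i\in J$ and $\tilde G'_z$ is invertible. The equations
$$\tilde F=\sum_i\tilde\lambda_if^i(se_1),\qquad\sum_i\tilde\lambda_i=1,\qquad\tilde G=0\tag{4.2}$$
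define a real analytic subset of $O$ on which $s$ takes uncountably many values. The conditions on $\tilde G$ are omitted in case (A).

A real analytic set is a countable union of connected analytic submanifolds [4, Section 2]. On one of them $s$ is not constant, and so $s$ is a submersion at some point. Hence (4.2) holds along an analytic arc $(s,z(s))$. We concatenate the chains of $\tilde F$ and $\tilde G$ and use the notation of Section 3.

*Step 4: recovering the roots.* In case (A), the $i$-th block of $\tilde F$ along the arc is
$$\tilde\lambda_i\,(1,\vartheta_{\mu(i,1)},\dots,\vartheta_{\mu(i,n_y)}).$$
For $i\in J$ these roots are thus quotients of members of the chain. We append the quotients and apply Theorem 3.5(a).

In case (B) let $\sigma_i:=\sum_j\vartheta_{\mu(i,j)}$. Along the arc, $\sum_i\tilde F_i/\sigma_i=1$. Applying $d$ gives
$$\sum_{i,j}\frac{\tilde F_i}{\sigma_i^2}\,d\vartheta_{\mu(i,j)}=\sum_i\frac{d\tilde F_i}{\sigma_i}\in D(U_N).$$
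The coefficients with $i\in J$ are nonzero, and Theorem 3.5(b) applies.

In case (C), $\sum_\mu d\vartheta_\mu=n_\omega\,d\tilde F\in D(U_N)$, and Theorem 3.5(b) applies again. ∎

Theorems 2.6 and 4.2 combine to the main result.

**Corollary 4.3.** *Fix $n_\omega$ and $n_y$, and consider all problems that satisfy Assumption 2.2 and whose data are formulas. The worst-case number of algebraic variables required by an exact closed-form relaxation is $2n_y$. For exact closed-form relaxations that are convex or analytic, it is $n_\omega n_y$.*

**Remark 4.4.**

(a) The function $G$ plays no role in Steps 3 and 4 for dynamics (A). If $k<n_\omega n_y$ and $w^*$ is fixed, no choice of $z$ makes a closed-form $F(x,z,w^*)$ equal to the mean of the $f^i(x)$ for all $x$. Determining $z$ by inequalities or vanishing constraints therefore cannot give a smaller outer convexification.

(b) Index reduction does not lower the count for (A). Suppose that the relaxation has additional differential states, with continuous dynamics and with initial values that depend continuously on $x^0$. Step 1 holds with these initial values inserted, and the remaining steps treat them as components of $z$. The bounds then apply to the total number of additional states and algebraic variables.

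(c) The theorem concerns exactness and gives no bound on the size of the gap. On compact sets, polynomial approximation of the $f^i$ reproduces (2.1) to any prescribed accuracy with $k=0$.

## 5. A diode benchmark

Up to normalization, the current through a resistor in parallel with $r$ diodes at voltage $y$ is
$$\psi(y):=y+\sum_{l=1}^re^{\alpha_ly}.$$
We let the modes switch the source current.

**Problem 5.1 (Switched diodes).** *Let $r\ge1$, and let $\alpha_1,\dots,\alpha_r>0$ be linearly independent over $\mathbb Q$. Consider Problem 4.1 with dynamics (A) and with the algebraic equations replaced by*
$$g_j(x,y,v^i):=\psi(y_j)-x_1-\mu(i,j).$$

**Theorem 5.2.** *The least number of algebraic variables in an exact elementary relaxation of Problem 5.1 that is convex or analytic is*
$$\Big\lceil\frac r{r+1}\,n_\omega n_y\Big\rceil.$$
*It is attained by a regular outer convexification in which $F$ and $G$ are elementary formulas.*

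*Proof of the upper bound.* We take differences of roots as unknowns. For two branches of Lambert's function this device appears in [10].

Consider $r+1$ consecutive equations $\psi(y_i)=c+i$, $i=0,\dots,r$, where $c$ is $x_1$ plus an integer. The differences $z_i=y_i-y_0$ of their roots lie in the open set $0<z_1<\dots<z_r$. With additional unknowns $E_1,\dots,E_r$, the equations become
$$E_l=e^{\alpha_ly_0},\qquad l=1,\dots,r,\tag{5.1}$$
$$y_0+\sum_lE_l=c,\qquad z_i+\sum_l(e^{\alpha_lz_i}-1)E_l=i,\qquad i=1,\dots,r.\tag{5.2}$$
Eliminating $E$ by (5.1) returns the original system up to invertible linear transformations. So (5.1)–(5.2) has exactly one solution, and its Jacobian there is invertible.

We eliminate $(y_0,E)$ by the linear system (5.2) instead. The matrix $(e^{\alpha_lz_i}-1)$ is invertible on the open set above. Indeed, a kernel vector would give a nontrivial real combination of $1,e^{\alpha_1t},\dots,e^{\alpha_rt}$ with the $r+1$ zeros $0,z_1,\dots,z_r$, which Rolle's theorem excludes. Hence $E$ and all $y_i$ are elementary formulas in $(c,z)$.

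Inserting them into (5.1) leaves $r$ equations for $z$ with exactly one solution. Their Jacobian at this solution is a Schur complement of an invertible matrix, so it is invertible.

We treat $\lfloor M/(r+1)\rfloor$ disjoint groups of the $M=n_\omega n_y$ equations in this way and keep one variable for each remaining equation. Substitution into the relaxation of Theorem 2.6(a) gives $k=M-\lfloor M/(r+1)\rfloor=\lceil rM/(r+1)\rceil$. ∎

For example, let $r=1$ and $\alpha_1=1$, and put $E(z)=(1-z)/(e^z-1)$. The single equation $E(z)=e^{c-E(z)}$ for $z>0$ yields both roots, $y_0=c-E(z)$ and $y_1=y_0+z$.

For the lower bound we reuse the notation of Section 3, now with $\vartheta_\mu(s):=\psi^{-1}(s+\mu)$.

These functions are linearly independent over $\mathbb C$ modulo constants. To see this, note that $\rho:=(\psi^{-1})''$ is negative with integral $-1$. A relation gives $\sum_\mu c_\mu\rho(s+\mu)=0$ on $\mathbb R$. The Fourier transform of $\rho$ is nonzero near $0$, so $\sum_\mu c_\mu e^{\mathrm i\mu\xi}$ vanishes for small $\xi$. Hence all $c_\mu$ are zero.

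Let $R_S$ be the $\mathbb Q$-span of the $\alpha_l\vartheta_\mu$ with $\mu\in S$ and $1\le l\le r$. Put $R:=R_{\{1,\dots,M\}}$ and $V_S:=L(R_S)$. Then $\dim V_S=r|S|$. With $E_{\mu l}:=e^{\alpha_l\vartheta_\mu}$, the defining equation gives
$$d\vartheta_\mu=\sum_l\pi_{\mu l}\,\eta(\alpha_l\vartheta_\mu),\qquad\pi_{\mu l}:=\frac{E_{\mu l}}{1+\sum_m\alpha_mE_{\mu m}}.\tag{5.3}$$
Thus $D(R_S)\subseteq V_S$, and the $d\vartheta_\mu$ are linearly independent.

Both $E_{\mu l}=\pi_{\mu l}/(1-\sum_m\alpha_m\pi_{\mu m})$ and $\vartheta_\mu=s+\mu-\sum_lE_{\mu l}$ are rational in $s$ and $\pi$. So the span of the $rM$ differentials $d\pi_{\mu l}$ contains the $rM$-dimensional space $L(R)$. They are therefore independent, and we may choose derivations $\partial_{\mu l}$ over $\mathbb C(s)$ that are dual to the $\pi_{\mu l}$.

Every $\mathbb Q$-subspace $W\subseteq R$ satisfies
$$\dim W\le r\dim D(W).\tag{5.4}$$
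Indeed, its elements have the form $\sum c_\mu\vartheta_\mu$ with $c_\mu\in\sum_l\mathbb Q\alpha_l$. The coefficient vectors have rank $\dim D(W)$. They are thus determined by that many suitably chosen coordinates, each of which lies in a $\mathbb Q$-space of dimension $r$.

**Lemma 5.3.** *Let $W\subseteq R$ be a $\mathbb Q$-subspace such that $B(W):=L(W)+D(W)$ contains none of the spaces $V_{\{\mu\}}$.*

*(a) $\dim B(W)=\dim W+\dim D(W)$.*

*(b) If $b\in R$, $\epsilon\in\{0,1\}$ and $db-\epsilon\eta(b)\in B(W)$, then $db\in D(W)$.*

*Proof.* Let $q=\sum_it_i\,du_i$ with $t_i\in\mathbb K$ and $u_i\in W$, and suppose that $db-q-\epsilon\eta(b)\in L(W)$. Write $db-q=\sum_\nu c_\nu\,d\vartheta_\nu$. The forms $db$ and $du_i$ have constant coordinates with respect to the $d\vartheta_\nu$. Applying $\partial_{\mu l}$ and using (3.2) and (5.3), we therefore obtain
$$c_\mu\,\eta(\alpha_l\vartheta_\mu)-\sum_i(\partial_{\mu l}t_i)\,du_i\in L(W).$$
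Hence $c_\mu V_{\{\mu\}}\subseteq B(W)$. So all $c_\mu$ vanish and $db=q$. This proves (b). Taking $b=0$ gives $L(W)\cap D(W)=0$, which proves (a). ∎

*Proof of the lower bound in Theorem 5.2.* For dynamics (A), the proof of Theorem 4.2 uses only the analyticity of the roots until Theorem 3.5 is invoked. It provides an arc in $\mathbb R^k$ and an elementary chain that contains all $\vartheta_\mu$. We append the $\alpha_l\vartheta_\mu$ and define
$$T_j:=\{\mu:V_{\{\mu\}}\subseteq Z_j\},\qquad\bar U_j:=U_j+R_{T_j},\qquad\kappa_j:=\dim Z_j-\dim\bar U_j.$$
Then $|T_N|=M$. By Lemma 3.2(a), $Z_j$ contains $L(\bar U_j)$ and $D(\bar U_j)$, and in particular $\kappa_j\ge0$. We claim that
$$\kappa_{j-1}-\kappa_j\ge\frac r{r+1}\,|S|,\qquad S:=T_j\setminus T_{j-1}.\tag{5.5}$$
For $S=\emptyset$ this holds because $Z_j/L(\bar U_j)$ is a quotient of $Z_{j-1}/L(\bar U_{j-1})$.

Let $S\ne\emptyset$. Then $\dim Z_j=\dim Z_{j-1}+1$, and $H:=Z_{j-1}\cap V_S$ is a hyperplane in $V_S$ that contains no $V_{\{\mu\}}$. The space $W:=\bar U_{j-1}\cap R_S$ satisfies $B(W)\subseteq H$. By Lemma 5.3(a) and (5.4),
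$$\frac{r+1}r\dim W\le\dim B(W)\le r|S|-1.$$
Since $\bar U_j\supseteq\bar U_{j-1}+R_S$, it follows that
$$\kappa_{j-1}-\kappa_j\ge r|S|-\dim W-1\ge\frac{r|S|-1}{r+1}.$$
The left hand side is an integer. So (5.5) holds unless all these inequalities are equalities, which means
$$B(W)=H,\qquad\dim W=r\dim D(W),\qquad\bar U_j=\bar U_{j-1}+R_S.$$

In that case write $h_j=u+b$ with $u\in\bar U_{j-1}$ and $b\in R_S$. Since $\eta(h_j)\notin Z_{j-1}$, we have $b\notin W$. Lemma 3.2(b) gives
$$db-\epsilon_j\eta(b)\in Z_{j-1}\cap V_S=B(W),$$
and so $db\in D(W)$ by Lemma 5.3(b). Then $W+\mathbb Qb$ violates (5.4). This contradiction proves (5.5).

Summing (5.5) over $j$ yields
$$k\ge\dim Z=\kappa_0+r|T_0|\ge\frac r{r+1}(M-|T_0|)+r|T_0|\ge\frac{rM}{r+1}.\qquad∎$$

## 6. Summary

We determined the worst-case number of algebraic variables in exact closed-form DAE relaxations of index one MIOCPs whose data are formulas. Two copies of the algebraic variables are necessary and sufficient. For convex or analytic relaxations, one copy per mode is necessary and sufficient. A regular closed-form outer convexification can require all copies even with a single differential state. For the diode benchmark and elementary relaxations that are convex or analytic, exactly one variable in $r+1$ can be saved, up to rounding.

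All our lower-bound examples are transcendental. The corresponding question for polynomial data and polynomial relaxations is not addressed here, nor is the trade-off between the size of the gap and the length of the formulas.
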